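\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{frontmatter}

\title{A short proof of the scalar moment method for eigenvalues and invariant pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barkatou, Boito and Segura Ugalde extended the scalar Sakurai--Sugiura moment method to multiple eigenvalues of a regular matrix polynomial. When the eigenvalues inside the contour have geometric multiplicity one, the Hankel pencil of moments returns them with their algebraic multiplicities and yields a simple invariant pair. We give a short proof based on Cramer's rule and Cauchy's formula for a simple pole. Two Newton bases make the pencil triangular, so no canonical form, Jordan chain or Vandermonde factorization is needed. The result requires a generic condition on the two probing vectors, which the original statement omits. The proof gives this condition in necessary and sufficient form.
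\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $P(z)=\sum_{k=0}^{\ell}A_kz^k$ be a regular $n\times n$ matrix polynomial. An invariant pair \cite{BK,BT} consists of matrices $X\in\mathbb{C}^{n\times m}$, $X\neq0$, and $C\in\mathbb{C}^{m\times m}$ such that
$$
P(X,C):=\sum_{k=0}^{\ell}A_kXC^k=0.
$$
It describes $m$ eigenvalues of $P$ at once, even when some of them coincide.

The scalar moment method \cite{Asakura,SS} looks for the eigenvalues inside a contour $\Gamma$. It picks vectors $u,v$ and arranges the contour moments of $u^HP(z)^{-1}v$ in a Hankel pencil $H_1-\lambda H_0$. The main results of Barkatou, Boito and Segura Ugalde \cite[Theorems 5 and 7, Corollary 1]{BBS} concern the case where all eigenvalues inside $\Gamma$ have geometric multiplicity one. They state that $H_0$ is nonsingular, that the pencil has these eigenvalues with the correct algebraic multiplicities, and that $H_0^{-1}H_1$ is the second component of an explicit simple invariant pair.

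How much structure theory does this need? The proof in \cite{BBS} uses the Smith form, residues at multiple poles, the rank theory of Hankel matrices, a confluent Vandermonde factorization \cite{BLV} and Jordan chains. Beyn \cite{Beyn} analyzes the more general block method for holomorphic problems through Keldysh's theorem, which expands $P(z)^{-1}$ in left and right Jordan chains. That theorem also underlies the systems theory approach of Brennan, Embree and Gugercin \cite{BEG} and the study of generic probing by Shao and Nakatsukasa \cite{SN}.

The proof below uses none of these tools. Cramer's rule provides a scalar denominator $d(z)$ for $P(z)^{-1}$. We multiply the linear factors of $d$ once from the first and once from the last, and obtain two bases of polynomials in which the pencil is triangular. The eigenvalues appear on the diagonal. Simple and multiple eigenvalues are handled by the same computation.

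The ingredients are classical. For a scalar rational function, the evaluation of the Hankel determinant as a resultant is well known. Holtz and Tyaglov \cite[Section 1.2]{HT} prove it by a Vandermonde factorization for simple poles, followed by a limit. Wunderlich \cite[Proposition D.4.3]{W} transfers it to contour moments of a scalar function with multiple poles by the Chinese remainder theorem, and also treats the pencil. These are the closest results we know to our determinant formula, which we prove directly. Our triangular matrix is a table of divided differences, as in Opitz \cite{Opitz} and de Boor \cite{dB}; Airapetyan \cite{Air} relates such tables to B\'ezout matrices. The companion recurrence for the moments already appears in \cite{BBS}. Our contribution is to obtain the matrix theorems by this direct route.

One correction is necessary. In \cite{BBS} the vectors $u,v$ are arbitrary, and Theorem 5 there is false in that generality (Example \ref{ex:bad}). The missing hypothesis is the counterpart of the nonvanishing condition in \cite[Theorem 3.4]{Asakura}, and it excludes finitely many hyperplanes for each of $u$ and $v$. We show that it is necessary and sufficient. Thus we prove the conclusions of \cite[Theorems 5 and 7]{BBS} in every case in which they hold.

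Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the two results, Theorem \ref{th:eig} on eigenvalues and Theorem \ref{th:pair} on invariant pairs.

\section{Matrix polynomials and their adjugates}\label{sec:prelim}

We assume that $P$ is regular, that is, $\det P\not\equiv0$. The eigenvalues of $P$ are the roots of $\det P$. The \emph{algebraic multiplicity} of an eigenvalue $\zeta$ is its order as a root, and its \emph{geometric multiplicity} is $\dim\ker P(\zeta)$. Right and left eigenvectors are nonzero solutions of $P(\zeta)x=0$ and $y^HP(\zeta)=0$.

\begin{definition}[\cite{BK}]
An invariant pair $(X,C)$ is \emph{minimal} if, for some $r$, the matrix obtained by stacking $X,XC,\dots,XC^{r-1}$ has full column rank. It is \emph{simple} if, in addition, each eigenvalue of $C$ has the same algebraic multiplicity for $C$ as for $P$.
\end{definition}

Throughout, $\Gamma$ is a positively oriented, piecewise smooth, simple closed curve that passes through no eigenvalue of $P$. We say that a function is \emph{holomorphic} if it is so on a neighborhood of $\Gamma$ and its interior, and we write
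$$
\langle h\rangle=\frac{1}{2\pi\imath}\oint_\Gamma h(z)\,dz .
$$
For holomorphic $h$ and $\zeta$ inside $\Gamma$, Cauchy's theorem and Cauchy's formula read
\begin{equation}\label{cauchy}
\langle h\rangle=0,\qquad \Big\langle \frac{h}{z-\zeta}\Big\rangle=h(\zeta).
\end{equation}

Let $z_1,\dots,z_m$, with $m\geq1$, be the eigenvalues inside $\Gamma$, repeated according to algebraic multiplicity. Put
$$
d(z)=\prod_{i=1}^m(z-z_i)=z^m+d_{m-1}z^{m-1}+\dots+d_0 .
$$
Then $\det P=dg$, where the polynomial $g$ has no root on or inside $\Gamma$. Cramer's rule gives
\begin{equation}\label{cramer}
P(z)^{-1}=\frac{R(z)}{d(z)},\qquad\text{where } R=\frac{\adj P}{g}\text{ is holomorphic.}
\end{equation}

The entries of $\adj P(z_i)$ are, up to sign, the minors of order $n-1$ of $P(z_i)$. So $R(z_i)\neq0$ exactly when $z_i$ has geometric multiplicity one. In that case let $x_i,y_i$ be right and left eigenvectors, which are unique up to scaling. Since $P(z_i)R(z_i)=R(z_i)P(z_i)=0$, the columns of $R(z_i)$ are multiples of $x_i$ and its rows are multiples of $y_i^H$. Hence
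\begin{equation}\label{adj}
R(z_i)=\begin{cases}
c_i\,x_iy_i^H\ \text{ with } c_i\neq0, & \text{if }\dim\ker P(z_i)=1,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}

\section{The scalar moment method}\label{sec:main}

Given $u,v\in\mathbb{C}^n$, define the vector and scalar moments
$$
s_k=\langle z^kP(z)^{-1}v\rangle,\qquad \mu_k=u^Hs_k\qquad(k\geq0),
$$
and the matrices
$$
H_0=[\mu_{k+l}]_{k,l=0}^{m-1},\qquad H_1=[\mu_{k+l+1}]_{k,l=0}^{m-1},\qquad S=[s_0,\dots,s_{m-1}].
$$

\subsection{Eigenvalues of the moment pencil}

\begin{theorem}\label{th:eig}
Let $P$ be regular, with no eigenvalue on $\Gamma$ and with eigenvalues $z_1,\dots,z_m$ inside $\Gamma$, repeated according to algebraic multiplicity. For all $u,v\in\mathbb{C}^n$,
\begin{equation}\label{det}
\det(H_1-\lambda H_0)=(-1)^{m(m-1)/2}\prod_{i=1}^m\big(u^HR(z_i)v\big)\,(z_i-\lambda).
\end{equation}
The matrix $H_0$ is nonsingular if and only if
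\begin{itemize}
\item[\rm(A)] every $z_i$ has geometric multiplicity one, and its right and left eigenvectors satisfy $u^Hx_i\neq0$ and $y_i^Hv\neq0$.
\end{itemize}
If {\rm(A)} holds, the eigenvalues of $H_1-\lambda H_0$ are $z_1,\dots,z_m$, with the same algebraic multiplicities. If it fails, the determinant \eqref{det} vanishes identically.
\end{theorem}

\begin{proof}
Fix $\lambda$ and let $h(z)=(z-\lambda)\,u^HR(z)v$, which is holomorphic. By \eqref{cramer}, the $(k,l)$ entry of $H_1-\lambda H_0$ is $\langle z^kz^l\,h/d\rangle$. Consider the two Newton bases
$$
p_i(z)=\prod_{k<i}(z-z_k),\qquad q_i(z)=\prod_{k>i}(z-z_k),\qquad i=1,\dots,m.
$$
Let $N_p$ and $N_q$ be the matrices whose $i$-th columns hold the coefficients of $p_i$ and $q_i$ in the basis $1,z,\dots,z^{m-1}$. Then $N_p$ is unit upper triangular, and so is $N_q$ once its columns are reversed. Hence $\det N_p\det N_q=(-1)^{m(m-1)/2}$. By linearity,
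$$
N_q^T(H_1-\lambda H_0)N_p=\Big[\Big\langle\frac{q_i\,p_j}{d}\,h\Big\rangle\Big]_{i,j=1}^m .
$$
For $i<j$ the quotient $q_ip_j/d$ is a polynomial, and for $i=j$ it equals $1/(z-z_i)$. By \eqref{cauchy}, this matrix is lower triangular with diagonal entries $h(z_1),\dots,h(z_m)$. Taking determinants gives \eqref{det}.

The coefficient of $(-\lambda)^m$ in \eqref{det} is $\det H_0$. By \eqref{adj}, it is nonzero exactly when (A) holds. The last two assertions can now be read from \eqref{det}.
\end{proof}

When the geometric multiplicities are one, (A) asks only that $u$ and $v$ each avoid finitely many hyperplanes, so it holds for almost all $u,v$. Theorem \ref{th:eig} is then \cite[Theorem 5]{BBS} with its hypothesis on $u,v$ made explicit. The next example shows that this hypothesis cannot be dropped, even for nonzero vectors.

\begin{example}\label{ex:bad}
Let $\Gamma$ be the unit circle and
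$$
P(z)=\begin{bmatrix}z&-1\\0&z\end{bmatrix},\qquad u=v=\begin{bmatrix}1\\0\end{bmatrix}.
$$
The only eigenvalue is $0$, with algebraic multiplicity two and geometric multiplicity one. Since $u^HP(z)^{-1}v=1/z$, we get $H_0=\operatorname{diag}(1,0)$ and $H_1=0$, so the pencil is singular. Here (A) fails because the left eigenvector $[0,1]^T$ is orthogonal to $v$.
\end{example}

\subsection{Invariant pairs from the moment pencil}

Let $C$ be the companion matrix of $d$. It has ones on the subdiagonal, last column $-[d_0,\dots,d_{m-1}]^T$, and zeros elsewhere. Its characteristic polynomial is $d$.

\begin{theorem}\label{th:pair}
Let $P$ and $\Gamma$ be as in Theorem \ref{th:eig}. For all $u,v\in\mathbb{C}^n$ we have $P(S,C)=0$ and $H_1=H_0C$. If $H_0$ is nonsingular, that is, if {\rm(A)} holds, then $(S,H_0^{-1}H_1)$ is a simple invariant pair for $P$.
\end{theorem}

\begin{proof}
By \eqref{cramer} and \eqref{cauchy}, for every $k\geq0$,
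$$
s_{k+m}+d_{m-1}s_{k+m-1}+\dots+d_0s_k=\langle z^kR(z)v\rangle=0 .
$$
So multiplication by $C$ shifts $m$ consecutive moments by one place, and
\begin{equation}\label{shift}
SC^k=[s_k,\dots,s_{k+m-1}]\qquad(k\geq0).
\end{equation}
Consequently, column $l$ of $P(S,C)$, for $0\leq l<m$, is
$$
\sum_{k=0}^{\ell}A_ks_{k+l}=\langle z^lP(z)P(z)^{-1}v\rangle=\langle z^l\rangle\,v=0 .
$$
By \eqref{shift} again, row $k$ of $H_0$ is $u^HSC^k$ and row $k$ of $H_1$ is $u^HSC^{k+1}$. Hence $H_1=H_0C$.

Suppose that $H_0$ is nonsingular, so that $C=H_0^{-1}H_1$. If $SC^kw=0$ for $k=0,\dots,m-1$, then $H_0w=0$ and so $w=0$. Thus $S\neq0$ and the pair is minimal. It is simple because the characteristic polynomial of $C$ is $d$.
\end{proof}

This proves \cite[Theorem 7]{BBS} and its special case for simple eigenvalues, \cite[Corollary 1]{BBS}. Both statements involve $H_0^{-1}$, so no hypothesis has been added to them.

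\begin{example}
We apply the proof to \cite[Example 3]{BBS}, where $\Gamma$ is the circle $|z-1|=1/2$ and
$$
P(z)=\begin{bmatrix}(z-1)^2&0\\2z&z(z-1)\end{bmatrix},\qquad u=-v=\begin{bmatrix}1\\-1\end{bmatrix}.
$$
Here $d=(z-1)^3$, $g=z$ and $u^HR(z)v=-2-(z-1)-(z-1)^2/z$. The moments are $s_k=[-k,\ k^2-k+1]^T$ and $\mu_k=-(k^2+1)$. The polynomials $p_i$ are $1$, $z-1$, $(z-1)^2$, and the $q_i$ are the same in reverse order. We find
$$
H_0=-\begin{bmatrix}1&2&5\\2&5&10\\5&10&17\end{bmatrix},\qquad
N_q^TH_0N_p=-\begin{bmatrix}2&0&0\\1&2&0\\1&1&2\end{bmatrix}.
$$
The diagonal entries equal $u^HR(1)v=-2$, and \eqref{det} gives $\det(H_1-\lambda H_0)=8(1-\lambda)^3$. Theorem \ref{th:pair} returns the pair found in \cite{BBS},
$$
S=\begin{bmatrix}0&-1&-2\\1&1&3\end{bmatrix},\qquad
C=\begin{bmatrix}0&0&1\\1&0&-3\\0&1&3\end{bmatrix}.
$$
\end{example}

\begin{remark}
The same proofs describe the method for arbitrary geometric multiplicities, a case discussed in \cite[Remark 1]{BBS}. Replace $d$ by the monic polynomial $\delta$ of least degree for which $\delta P^{-1}$ is holomorphic. Replace $R$ by $\delta P^{-1}$ and $m$ by $\deg\delta$, and let the $z_i$ be the roots of $\delta$. The derivations of \eqref{det} and \eqref{shift} are unchanged, since they use only that $dP^{-1}$ is holomorphic. Every $R(z_i)$ is nonzero by the choice of $\delta$, so $H_0$ is nonsingular for almost all $u,v$. For such $u,v$, the pencil has each eigenvalue inside $\Gamma$ with multiplicity equal to its order as a pole of $P^{-1}$. The pair $(S,H_0^{-1}H_1)$ is then invariant and minimal, but it need not be simple.
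\end{remark}

\section{Conclusion}

The results of \cite{BBS} on the scalar moment method follow from the identity $P^{-1}=R/d$. Splitting $d$ into two Newton bases gives the determinant of the pencil, and with it the exact condition (A) under which the method recovers all eigenvalues inside the contour with their multiplicities. Multiplying $P^{-1}$ by $d$ and by $P$ gives the invariant pair. The block method and the effect of quadrature errors are not treated here; for these we refer to \cite{Asakura,Beyn,BEG}.

\end{document}
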